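\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\alg}{\operatorname{alg}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\eb}{\bar e}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{Pivot based correlation clustering at factor 2 and below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pivot algorithm is a linear time $3$-approximation for correlation clustering. Attempts to improve it while keeping it simple and fast have reached $2.997$ and $2.9991$, whereas the known algorithms with ratio at most $2$ have an overhead exponential in an accuracy parameter. We show that a simple local repair of each pivot cluster lowers the ratio from $3$ to exactly $2$. The algorithm runs in expected $O(n+m)$ time and uses no linear program, preclustering, enumeration or accuracy parameter. A small modification has ratio $1.99998$, which is below the integrality gap of the standard LP.
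\end{abstract}

\section{Introduction}
In correlation clustering we are given an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, where an edge says that its endpoints are similar. We have to partition $V$ into any number of clusters. We pay one unit for each edge between two clusters and one for each non-edge inside a cluster, and we want to pay as little as possible.

\subsection{Prior work}
Bansal, Blum and Chawla \cite{BBC04} gave the first constant approximation. Ailon, Charikar and Newman \cite{ACN08} introduced the pivot algorithm, which repeatedly picks a random vertex and removes its neighbourhood as a cluster. It runs in linear time and has ratio exactly $3$.

One line of work has since pursued the ratio. Rounding the standard LP gives $2.06$ \cite{CMSY15}, and no comparison with this LP can give less than $2$ \cite{CGW05}. Stronger relaxations gave $1.994+\eps$ \cite{CLN22}, $1.73+\eps$ \cite{CLLN23}, $1.485+\eps$ \cite{CCL24}, $1.3865+\eps$ \cite{GS26} and, very recently, $4/3-10^{-63}$ \cite{AK26}. For fixed $\eps$, ratios below $2$ are even possible in sublinear time \cite{CLPTYZ24,CCL25}. However, as far as we know, every algorithm that improves on $2.06$ has a factor $2^{\mathrm{poly}(1/\eps)}$ or $n^{\mathrm{poly}(1/\eps)}$ in its running time. For instance, the ratio $1.847$ of \cite{CLPTYZ24} is obtained with such a factor at $\eps=0.0008$.

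A second line of work asks what can be done without this overhead. Cao, Huang and Su \cite{CHS24} obtain $2.4+\eps$ in $\tilde O(m^{1.5}\mathrm{poly}(1/\eps))$ time by approximately solving an LP. In near-linear time the gains have been much smaller. Behnezhad, Charikar, Cohen-Addad, Ghafari and Ma \cite{BCCGM24} move a few vertices into and out of each pivot cluster, and get $2.997$. Lolck, Thorup and Yan \cite{LTY26} remove all near-cliques, called good clusters, before each pivot step, and get $2.9991$ in $O(m\log n)$ time. They also show that a good cluster with an $\eps$ fraction of noise can be removed at ratio $2+O(\eps)$. So on the instances that are worst for the pivot, a cheap local step already gets close to $2$. We ask whether a cheap local step can reach $2$ on all instances.

\subsection{Technical Overview}
We show that it can.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in expected $O(n+m)$ time, and its expected cost is at most twice the optimum. The factor $2$ is tight for this algorithm.
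\end{theorem}

The running time hides no large constant. Each step makes a few passes over the edges that it removes, and all recursive calls together receive at most $1.5m$ edges in expectation. Algorithms of this kind can also get past the LP barrier.

\begin{theorem}\label{thm:below}
A modification of Algorithm~\ref{alg:main}, given in Section~\ref{sec:below}, runs in expected $O(n+m)$ time and has expected cost at most $1.99998$ times the optimum.
\end{theorem}

These theorems belong to the second line of work, and do not improve the best ratio known in polynomial time.

\paragraph{The algorithm.}
Let $N(v)$ consist of $v$ and its neighbours in the current graph. Write $s(X)$ for the number of edges minus the number of non-edges inside $X$, and $s(X,X')$ for the same quantity between disjoint sets. Write $m(X)$ for the number of edges with an endpoint in $X$. If a step removes a set $X$ and divides it into clusters $C_i$, then it pays $m(X)-\sum_i s(C_i)$.

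After picking a pivot $u$ we always remove all of $S=N(u)$, but we compare several \emph{proposals} for how to cluster it. For $w\notin S$, let $c_w$ be the number of edges from $w$ to $V\setminus S$.
\begin{itemize}
\item For $C\subseteq S$ and $W\subseteq V\setminus S$, the proposal $(C,W)$ removes $S\cup W$. It makes $C\cup W$ one cluster and the vertices of $S\setminus C$ singletons. We set
\[
\score(C,W)=s(C)+\sum_{w\in W}\bigl(s(w,C)-c_w\bigr)-\binom{|W|}{2}.
\]
Given $C$, the best $W$ is found greedily: order the vertices by decreasing $s(w,C)-c_w$, and take the $j$-th one if its value exceeds $j-1$.
\item A clustering $\{C_i\}$ of $G[S]$ is also a proposal. It removes $S$, and its score is $\sum_i s(C_i)$.
\end{itemize}
Since $m(S\cup W)\le m(S)+\sum_{w\in W}c_w$ and $s(W)\ge-\binom{|W|}2$, every proposal satisfies
\begin{equation}\label{eq:cost}
\text{cost of the step}\le m(S)-\text{score}.
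\end{equation}
We write $\val(u)$ for the highest score that Algorithm~\ref{alg:main} finds when the pivot is $u$.

\begin{algorithm}[ht]
\caption{\textsc{RepairedPivot}$(G)$}\label{alg:main}
\begin{algorithmic}[1]
\While{$G$ has a vertex}
  \State Pick a uniformly random vertex $u$, and set $S\gets N(u)$ and $C\gets S$.
  \Loop
    \State Propose $(C,W)$ for the best $W$.
    \State Let $r_x=\max\{0,\,|C\setminus N(x)|-|C\cap N(x)|\}$ for $x\in C$.
    \State If all $r_x$ are $0$, leave the loop.
    \State Remove one vertex from $C$, choosing $x$ with probability proportional to $r_x$.
  \EndLoop
  \If{$S$ contains more than $|S|^2/8$ non-edges}
    \State Propose \textsc{RepairedPivot}$(G[S])$.
  \EndIf
  \State Carry out the proposal with the highest score.
\EndWhile
\end{algorithmic}
\end{algorithm}

Moving vertices into and out of the pivot cluster is the idea of \cite{BCCGM24}, and in a different form of \cite{LTY26}. Those papers gain only where a vertex is very clearly misplaced or a cluster is very good. To reach $2$, the repair has to work at every level of noise.

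\paragraph{The analysis.}
There are three ingredients. For a pivot $u$ and a set $K\ni u$ we define a \emph{target} score $\Phi(u,K)$, which is a weighted count of edges and non-edges (Definition~\ref{def:target}). First, we show by counting triples that meeting the targets is enough.

\begin{theorem}\label{thm:targets}
Let $K_u$ be the cluster of $u$ in an optimal clustering. Then
\[
\sum_{u\in V}\bigl(m(N(u))-\Phi(u,K_u)\bigr)\le 2\sum_{u\in V}\bigl(\opt(G)-\opt(G-N(u))\bigr).
\]
\end{theorem}

Second, the repair meets the target, whatever $K$ is.

\begin{theorem}\label{thm:repair}
Suppose that the recursive call on $G[S]$, if it is made, has expected cost at most $2\opt(G[S])+\xi$, where $\xi\ge0$. Then $\E[\val(u)]\ge\Phi(u,K)-0.6\xi$ for every set $K\ni u$.
\end{theorem}

This is the main technical step. The difficulty is that a noisy member of $K$ can look just as bad as an intruder from $S\setminus K$, so a greedy rule might spend its removals on the wrong vertices. This is why we remove vertices at random. As long as the target is missed, the intruders must carry a substantial part of the weight $\sum_x r_x$, and the expected gain from removing them pays for the expected damage to $K$. This argument weakens when the intruders are numerous. But then either they have many non-edges among themselves, which lowers the target, or they form a second cluster, from which the recursive call profits.

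Third, the repair is cheap.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} runs in expected $O(n+m)$ time.
\end{theorem}

The main theorem follows by combining the three.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alg(G)$ be the expected cost on $G$. We use induction on $n$, and let $\xi=\max\{0,\alg(G)-2\opt(G)\}$. A recursive call in the first step is made on a smaller graph or on $G$ itself, so Theorem~\ref{thm:repair} applies with this $\xi$. The graph left after the step is an induced subgraph of $G-N(u)$, and deleting vertices does not increase the optimum. By \eqref{eq:cost}, induction and Theorems~\ref{thm:repair} and~\ref{thm:targets},
\[
\alg(G)\le\frac1n\sum_{u\in V}\bigl(m(N(u))-\E[\val(u)]+2\opt(G-N(u))\bigr)\le2\opt(G)+0.6\xi .
\]
Hence $\xi\le0.6\xi$, so $\xi=0$. The running time is given by Theorem~\ref{thm:time}.

For tightness, join two cliques of size $k\ge3$ by one edge, so that $\opt(G)=1$. With probability $1/k$ the first pivot is an endpoint of this edge. Then $s(w,C)-c_w<0$ for all $w\notin S$ throughout, so exactly $S$ is removed. This cuts $k-1$ edges, and at least one more error is made inside $S$. Hence $\alg(G)\ge2-1/k$.
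\end{proof}

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and defines the target. Sections~\ref{sec:targets}, \ref{sec:repair} and~\ref{sec:time} prove Theorems~\ref{thm:targets}, \ref{thm:repair} and~\ref{thm:time}. The first two are proved with some slack, which Section~\ref{sec:below} spends on Theorem~\ref{thm:below}. One elementary inequality is deferred to Appendix~\ref{app:claim}.

\section{Preliminaries}\label{sec:prelim}
All notation refers to the current graph, and $\opt(G)$ is the cost of an optimal clustering. We write $e(X)$ and $\eb(X)$ for the numbers of edges and non-edges inside $X$, and $e(X,X')$ and $\eb(X,X')$ for those between disjoint sets. Thus $s=e-\eb$.

A \emph{triangle} is a triple of vertices with three edges, and a \emph{bad triangle} is one with exactly two. Let $B$ be the number of bad triangles. Counting them from their middle vertices and from their ends gives
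\begin{equation}\label{eq:bad}
\sum_{u\in V}\eb(N(u))=B,\qquad \sum_{u\in V}e\bigl(N(u),V\setminus N(u)\bigr)=2B.
\end{equation}

Given a pivot $u$, its neighbourhood $S=N(u)$ and a set $K\ni u$, we divide the vertices into
\[
A=S\cap K,\qquad D=S\setminus K,\qquad Y=K\setminus S,\qquad R=V\setminus(S\cup K).
\]
So $D$ holds the intruders, and $Y$ holds the vertices that the pivot missed. Let $a,d,y$ be the sizes of $A,D,Y$, and let
\[
\Delta=\max\{0,\,d-0.44a\}.
\]

\begin{definition}\label{def:target}
Let $\Gamma=0.725\sum_{w\in Y}c_w+0.53\binom y2$. The target of $u$ with respect to $K$ is
\begin{align*}
\Phi(u,K)={}&e(A)-1.44\,\eb(A)-e(D)-2\,\eb(D)-d\\
&+0.725\,s(A,Y)-e(D,Y)-1.27\,\eb(D,Y)-\Gamma .
\end{align*}
\end{definition}

These coefficients are exact, and they occur only in the analysis.

When an optimal clustering is fixed, we take $K=K_u$ and write $D_u,d_u,y_u,\Delta_u$ and so on. Every pair of vertices then has one of four types:
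\begin{center}
\begin{tabular}{l|cc}
 & edge & non-edge\\\hline
inside an optimal cluster & $\ty P$ & $\ty M$\\
between optimal clusters & $\ty X$ & $\ty O$
\end{tabular}
\end{center}
The optimal clustering pays for the $\ty M$ and $\ty X$ pairs. A vertex $v\ne u$ lies in $A_u$, $Y_u$, $D_u$ or $R_u$ according to whether $uv$ has type $\ty P$, $\ty M$, $\ty X$ or $\ty O$. The type of a triple lists the types of its three pairs, and $T_\tau$ is the number of unordered triples of type $\tau$. A triple has zero, one or three pairs inside optimal clusters, so there are $14$ types. In particular,
\[
B=T_{\ty{PPM}}+T_{\ty{PXO}}+T_{\ty{MXX}}+T_{\ty{XXO}}.
\]

\section{The pivot with repaired clusters}\label{sec:targets}
In this section we prove the following strengthening of Theorem~\ref{thm:targets}. We count triples as in \cite{ACN08,CMSY15}. We also use an observation from \cite{LTY26}: after a pivot step, what is left of the pivot's optimal cluster can be split into singletons.

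\begin{lemma}\label{lem:targets}
For every optimal clustering,
\[
\sum_{u\in V}\Bigl(2\opt(G)-2\opt(G-N(u))-m(N(u))+\Phi(u,K_u)\Bigr)
\ge0.01\,T_{\ty{PPM}}+0.005\,T_{\ty{MXO}}+0.01\sum_{u\in V}y_u^2 .
\]
\end{lemma}

\begin{proof}
Fix $u$, and let $f(S)$ be the number of $\ty M$ and $\ty X$ pairs with an endpoint in $S$. Deleting $S$ from the optimal clustering lowers its cost by $f(S)$ and leaves $Y$ as a cluster. Splitting $Y$ into singletons, if this helps, saves a further $\max\{0,-s(Y)\}$. Since $2\max\{0,-s(Y)\}\ge-0.55\,s(Y)$, the summand of $u$ is at least
\begin{equation}\label{eq:summand}
2f(S)-m(S)+\Phi(u,K_u)-0.55\,s(Y).
\end{equation}
We have $\sum_{w\in Y}c_w=2e(Y)+e(Y,R)$. So, apart from the term $-d$ in $\Phi$, expression \eqref{eq:summand} is a sum over pairs of vertices. A pair with an endpoint in $S$ receives $-1$, $2$, $1$ or $0$ from $2f(S)-m(S)$ if its type is $\ty P$, $\ty M$, $\ty X$ or $\ty O$, respectively. The other two terms add the following, depending on where its endpoints lie.
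\begin{center}
\begin{tabular}{l|ccccccc}
 & $AA$ & $DD$ & $AY$ & $DY$ & $YY$ & $YR$ & other\\\hline
edge & $1$ & $-1$ & $0.725$ & $-1$ & $-2.53$ & $-0.725$ & $0$\\
non-edge & $-1.44$ & $-2$ & $-0.725$ & $-1.27$ & $0.02$ & $0$ & $0$
\end{tabular}
\end{center}
The pairs that contain $u$ receive $d+1.275y$ in total, which leaves $1.275y$ after the term $-d$. Every other pair forms a triple with $u$. Summing over $u$ and grouping by triples gives Table~\ref{tab:triples}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|rrr|r|}\hline
Type & \multicolumn{3}{c|}{Positions} & \multicolumn{3}{c|}{Contributions} & Total\\\hline
$\ty{PPP}$ & $AA$&$AA$&$AA$ & $0$&$0$&$0$ & $0$\\
$\ty{PPM}$ & $AY$&$AY$&$AA$ & $-0.275$&$-0.275$&$0.56$ & $0.01$\\
$\ty{PMM}$ & $YY$&$AY$&$AY$ & $-2.53$&$1.275$&$1.275$ & $0.02$\\
$\ty{MMM}$ & $YY$&$YY$&$YY$ & $0.02$&$0.02$&$0.02$ & $0.06$\\\hline
$\ty{PXX}$ & $DD$&$AD$&$AD$ & $-2$&$1$&$1$ & $0$\\
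$\ty{PXO}$ & $DR$&$AR$&$AD$ & $-1$&$1$&$0$ & $0$\\
$\ty{MXX}$ & $DD$&$DY$&$DY$ & $0$&$0$&$0$ & $0$\\
$\ty{MXO}$ & $DR$&$YR$&$DY$ & $2$&$-0.725$&$-1.27$ & $0.005$\\\hline
$\ty{XXX}$ & $DD$&$DD$&$DD$ & $0$&$0$&$0$ & $0$\\
$\ty{XXO}$ & $DR$&$DR$&$DD$ & $1$&$1$&$-2$ & $0$\\\hline
\end{tabular}
\caption{The position and contribution of each pair of a triple, when the opposite vertex is the pivot. In the types $\ty{POO}$, $\ty{MOO}$, $\ty{XOO}$ and $\ty{OOO}$, all contributions are $0$.}\label{tab:triples}
\end{table}

The lemma follows because $T_{\ty{PMM}}+3T_{\ty{MMM}}=\sum_u\binom{y_u}2$ and $0.02\binom y2+1.275y\ge0.01y^2$.
\end{proof}

\section{Repairing a pivot cluster}\label{sec:repair}
Throughout this section we fix a pivot $u$ and an arbitrary set $K\ni u$, and write $\val$ and $\Phi$ for $\val(u)$ and $\Phi(u,K)$. We start with two simple bounds on the scores.

\begin{lemma}\label{lem:absorb}
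We always have $\val\ge0$. Moreover, for every $C\subseteq S$ and $p\in[0,1]$,
\[
\max_W\score(C,W)\ge s(C)+p\,s(C,Y)-p\sum_{w\in Y}c_w-p^2\binom y2 .
\]
In particular, $\max_W\score(C,W)\ge s(C)+0.725\,s(C,Y)-\Gamma$.
\end{lemma}

\begin{proof}
The pivot has $r_u=0$, so it is never removed from $C$. When the loop ends, $s(x,C\setminus\{x\})\ge-1$ for every $x\in C$, while $s(u,C\setminus\{u\})=|C|-1$. Summing over $C$ gives $s(C)\ge0$, so $\val\ge0$.

The displayed bound is the expected score when $W$ contains each vertex of $Y$ independently with probability $p$. The last statement follows from $0.725^2\le0.53$.
\end{proof}

Next we analyse the random removals. We need the following inequality, which is proved in Appendix~\ref{app:claim}.

\begin{claim}\label{clm:numeric}
Let $a,d>0$, $0\le y\le2a$ and $\Delta=\max\{0,d-0.44a\}$. Let $t$ be such that $\lambda=d-a+2t\ge0$, and put
\[
g=d+y+2\Delta,\qquad L=a-2.44t+0.725y+0.88\Delta .
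\]
Then $L\le0.8g$ and $\lambda L\le g\bigl(0.22t+(\Delta^2+dy/2)/a\bigr)$.
\end{claim}

\begin{lemma}\label{lem:shrink}
$\E[\val]\ge\Phi+\eb(D)-\Delta^2$.
\end{lemma}

\begin{proof}
In this proof, $A=C\cap K$, $D=C\setminus K$ and $a,d,\Delta$ refer to the current set $C$, while $Y$, $y$ and $\Gamma$ stay fixed. We always have $a\ge1$, since $u\in A$. Define
\begin{align*}
F(C)&=s(C)+0.725\,s(C,Y),\\
\Psi(C)&=e(A)-1.44\,\eb(A)-\tfrac12d(d+1)-\Delta^2+0.725\,s(A,Y)-e(D,Y)-1.27\,\eb(D,Y).
\end{align*}
By Lemma~\ref{lem:absorb}, $\val\ge F(C)-\Gamma$ for every set $C$ that the loop visits. Also, $\Psi(S)-\Gamma$ equals the bound that we want to prove. We will show:
\begin{quote}
If $F(C)<\Psi(C)$, then the loop removes another vertex, and this does not decrease $\Psi$ in expectation.
\end{quote}
Given this, the loop reaches a first set $C^*$ with $F(C^*)\ge\Psi(C^*)$ after fewer than $|S|$ removals. Then $\E[F(C^*)]\ge\E[\Psi(C^*)]\ge\Psi(S)$, which proves the lemma.

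So suppose that $F(C)<\Psi(C)$. Using $s(D)+\binom d2=2e(D)$, we get
\[
F(C)-\Psi(C)=0.44\,\eb(A)+\Delta^2+1.725\,e(D,Y)+0.545\,\eb(D,Y)+\bigl[s(A,D)+2e(D)+d\bigr].
\]
The two terms involving $Y$ sum to at least $dy/2$. The bracket is at least $-ad$. It is also at least $-\sum_{x\in D}r_x$, because
\[
\sum_{x\in D}\bigl(|C\setminus N(x)|-|C\cap N(x)|\bigr)=-s(A,D)-2s(D)-d
\]
and $s(D)\le e(D)$. The first bound gives $dy/2<ad$, so $d\ge1$ and $y<2a$. The second gives
\begin{equation}\label{eq:weight}
\sum_{x\in D}r_x>0.44\,\eb(A)+\Delta^2+dy/2 .
\end{equation}
In particular, the loop removes another vertex. We consider the two kinds of removal.

If $x\in D$ is removed, then $\frac12d(d+1)$ drops by $d$, the term $\Delta^2$ drops by at least $2\Delta-1$, and $e(D,Y)+1.27\,\eb(D,Y)$ drops by at least $y$. So $\Psi$ increases by at least $g-1$, where $g=d+y+2\Delta\ge1$.

If $z\in A$ is removed, let $t_z=|A\setminus N(z)|$. Then $e(A)-1.44\,\eb(A)$ drops by $a-1-2.44t_z$, the term $\Delta^2$ grows by at most $0.88\Delta+0.44^2$, and $s(A,Y)$ drops by at most $y$. So $\Psi$ decreases by at most $L_z-0.8$, where
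\[
L_z=a-2.44t_z+0.725y+0.88\Delta .
\]

If $r_z>0$, then $r_z\le d-a+2t_z$, so Claim~\ref{clm:numeric} applies with $t=t_z$. Its first part gives $L_z-0.8\le(1-1/g)L_z$. Its second part gives
\[
r_zL_z\le g\bigl(0.22t_z+(\Delta^2+dy/2)/a\bigr)
\]
when $r_z,L_z>0$, and otherwise this bound is trivial. We sum it over $z\in A$, using $\sum_zt_z=2\,\eb(A)$ and \eqref{eq:weight}, and obtain $\sum_{z\in A}r_zL_z\le g\sum_{x\in D}r_x$. The expected change of $\Psi$, multiplied by $\sum_{x\in C}r_x$, is therefore at least
\[
(g-1)\sum_{x\in D}r_x-\sum_{z\in A}r_z(L_z-0.8)
\ge\Bigl(1-\frac1g\Bigr)\Bigl(g\sum_{x\in D}r_x-\sum_{z\in A}r_zL_z\Bigr)\ge0.\qedhere
\]
\end{proof}

From now on, $A$ and $D$ again refer to $S$. Lemma~\ref{lem:shrink} meets the target unless $D$ is large and has few non-edges. This is the case that the recursive call handles.

\begin{lemma}\label{lem:recursion}
Suppose that $\Delta>0$, and that the recursive call is made and has expected cost at most $2\opt(G[S])+\xi$. Then $\E[\val]-\Phi+0.6\xi$ is at least each of
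\[
0.536\,a\Delta+0.95\Delta^2-1.4\,\eb(D)\qquad\text{and}\qquad0.6d^2-0.3ad-0.05a^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu=\min\{e(D),\eb(D)\}$. We can cluster $G[S]$ by keeping $A$ together and making $D$ either one cluster or singletons. Hence $\opt(G[S])\le\eb(A)+e(A,D)+\mu$. The score of a clustering of $G[S]$ is $e(S)$ minus its cost, so the recursive proposal has expected score at least
\[
\sigma_1=e(A)-2\,\eb(A)-e(A,D)+e(D)-2\mu-\xi .
\]
By Lemma~\ref{lem:absorb} with $p=1$, the proposal with $C=S$ has score at least
\[
\sigma_2=s(A)+2e(A,D)-ad+s(D)+s(A,Y)+s(D,Y)-\sum_{w\in Y}c_w-\binom y2 .
\]
Since also $\val\ge0$, we have $\E[\val]\ge0.6\sigma_1+0.3\sigma_2$. In this combination $e(A,D)$ cancels. As $\Gamma\ge0.3\bigl(\sum_{w\in Y}c_w+\binom y2\bigr)$, we get
\begin{align*}
\E[\val]-\Phi+0.6\xi\ge{}&-0.1\,e(A)-0.06\,\eb(A)-0.3ad\\
&-0.425\,s(A,Y)+1.3\,e(D,Y)+0.97\,\eb(D,Y)\\
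&+1.9\,e(D)+1.7\,\eb(D)-1.2\mu+d .
\end{align*}
The first line is at least $-0.05a^2-0.3ad$. The second is at least $(0.97d-0.425a)y\ge0$, since $d>0.44a$. We bound the third line in two ways. From $\mu\le\eb(D)$, it is at least $0.95d^2-1.4\,\eb(D)$. This gives the first bound, because $d=0.44a+\Delta$ and hence
\[
0.95d^2-0.3ad-0.05a^2=0.00192a^2+0.536\,a\Delta+0.95\Delta^2 .
\]
From $1.2\mu\le0.7\,e(D)+0.5\,\eb(D)$, it is at least $0.6d^2$, which gives the second bound.
\end{proof}

We can now prove Theorem~\ref{thm:repair}, in the following stronger form.

\begin{lemma}\label{lem:repair}
Under the assumption of Theorem~\ref{thm:repair},
\[
\E[\val]-\Phi+0.6\xi\ge0.04\,\eb(D)+0.2\Delta^2 .
\]
\end{lemma}

\begin{proof}
If $\Delta=0$, this follows from Lemma~\ref{lem:shrink}. So let $\Delta>0$.

Suppose first that there is no recursive call, so $\eb(S)\le|S|^2/8$. The last statement of Lemma~\ref{lem:absorb}, with $C=S$, gives
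\begin{align*}
\val-\Phi&\ge s(A,D)+2e(D)+\eb(D)+d\\
&=d|S|-2\,\eb(A,D)-\eb(D)\;\ge\;d|S|-|S|^2/4+\eb(D).
\end{align*}
Since $1.44d=0.44|S|+\Delta$, we have $d\ge|S|/4+\Delta/2$. So the right-hand side is at least $\Delta^2/2+\eb(D)$.

Suppose next that the call is made and $\Delta\le a/2$. We take $0.6$ times Lemma~\ref{lem:shrink} and $0.4$ times the first bound of Lemma~\ref{lem:recursion}. This gives the lower bound
\[
0.04\,\eb(D)+0.2144\,a\Delta-0.22\Delta^2\ge0.04\,\eb(D)+0.2\Delta^2 .
\]

Finally, if the call is made and $\Delta>a/2$, then $a<d/0.94$. The second bound of Lemma~\ref{lem:recursion} is then at least $0.22d^2$. This suffices, as $\eb(D)\le d^2/2$ and $\Delta\le d$.
\end{proof}

\section{Repairing in linear time}\label{sec:time}
We first implement a single step, and then bound the total size of the recursion.

\begin{lemma}\label{lem:steptime}
Apart from its recursive call, a step with pivot neighbourhood $S$ takes expected $O(1+m(S))$ time, plus constant time for each vertex and edge that it removes.
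\end{lemma}

\begin{proof}
We maintain adjacency lists and degrees. One scan of the edges at $S$ finds $G[S]$, the outside vertices that have a neighbour in $S$, and their values $c_w$. No other outside vertex is ever put in $W$. When a vertex leaves $C$, we scan its edges again to update $s(C)$ and all the counts $|C\cap N(v)|$.

\emph{Choosing the vertex to remove.} While $|C|^2\ge8e(S)+4|S|$, we pick $x\in C$ uniformly and accept it with probability $r_x/|C|$, repeating until we succeed. Since
\[
\sum_{x\in C}r_x\ge|C|^2-4e(C)-2|C|\ge|C|^2/2,
\]
this takes at most two trials in expectation. Once $C$ is smaller, we scan all of $C$ for each removal, which takes $O(e(S)+|S|)$ time in total.

\emph{Maintaining the best $W$.} We have $s(w,C)-c_w=\kappa_w-|C|$, where $\kappa_w=2|C\cap N(w)|-c_w\le2|S|$. The keys $\kappa_w$ only decrease. A vertex with $\kappa_w\le0$ is never chosen, so we truncate the keys at $0$. We counting-sort the vertices by decreasing key, and record where each block of equal keys ends. As in \cite{BZ03}, a key is decreased by one in constant time, by swapping its vertex to the end of its block. Each edge leaving $S$ causes at most two such operations.

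The best $W$ is a prefix of this array, and we maintain its length and the sum of its keys. A removal from $C$ changes every value $\kappa_w-|C|$ by at most one, so it changes the length of the best prefix by at most one. Each score is therefore available in constant extra time. At the end we reconstruct the best proposal with one more scan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
A call passes its whole input to a recursive call only if this input has a non-edge and the first pivot is adjacent to all other vertices. This has probability less than $1$. So by induction on $n$, the algorithm terminates with probability $1$.

Consider a call on a graph with $m'$ edges. A step \emph{passes on} $e(S)$ edges if it makes a recursive call, and none otherwise. In the first case $\eb(S)>|S|^2/8$, so $e(S)\le3\,\eb(S)$. By \eqref{eq:bad}, the expected number of edges that a step passes on is thus at most $\frac32\E[e(S,V\setminus S)]$.

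Let $P$ be the total number of edges passed on by the steps of this call, and let $Q$ be the sum of $e(S,V\setminus S)$ over these steps. Then $\E[P]\le\frac32\E[Q]$. Each step removes all edges at $S$, so $P+Q\le m'$. Hence $\E[P]\le\frac35m'$.

It follows that the calls at depth $i$ receive at most $(3/5)^im$ edges in expectation, which sums to $1.5m$ over $i\ge1$. The input of a recursive call is connected and has an edge, so it has at most twice as many vertices as edges. The theorem now follows from Lemma~\ref{lem:steptime}.
\end{proof}

\section{The pivot below 2}\label{sec:below}
In the tight example for Algorithm~\ref{alg:main}, the pivot removes a neighbour that plainly belongs elsewhere. To get below $2$, we occasionally leave such neighbours in the graph. We recognise them by a neighbourhood agreement test, similar to the one in \cite{CLMNPT21}.

For an edge $uv$, let $b_{uv}=|N(u)\triangle N(v)|$ and $i_{uv}=|N(u)\cap N(v)|$. The edge lies in $b_{uv}$ bad triangles and in $i_{uv}-2$ triangles. We call it \emph{strong} if $b_{uv}\le\frac32i_{uv}$, and \emph{weak} otherwise. A \emph{cautious step} with pivot $u$ removes a single cluster, consisting of $u$ and all $v$ such that $uv$ is a strong edge.

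The modified algorithm also picks a uniformly random pivot in each step. With probability $\eta=10^{-4}$ it takes a cautious step. Otherwise it takes a step of Algorithm~\ref{alg:main}, which we call a \emph{repaired step}. Recursive calls still use Algorithm~\ref{alg:main}.

Fix the current graph $G$ and an optimal clustering. For either kind of step, define its \emph{surplus} as
\[
\sum_{u\in V}\E\bigl[2\opt(G)-2\opt(G')-\text{cost of the step}\bigm|\text{the pivot is }u\bigr],
\]
where $G'$ is the graph that remains. Let
\[
Z=\sum_{u\in V}Z_u,\qquad Z_u=0.01y_u^2+0.005\,d_uy_u+0.2\Delta_u^2 .
\]
The repaired step has a surplus on every type of bad triangle except $\ty{PXO}$.

\begin{lemma}\label{lem:surplus1}
The surplus of the repaired step is at least $0.01(B-T_{\ty{PXO}})+Z$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}, Lemma~\ref{lem:repair} applies with $\xi=0$. Combining it with \eqref{eq:cost} and Lemma~\ref{lem:targets}, the surplus is at least
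\[
0.01\,T_{\ty{PPM}}+0.005\,T_{\ty{MXO}}+\sum_{u\in V}\bigl(0.01y_u^2+0.04\,\eb(D_u)+0.2\Delta_u^2\bigr).
\]
Now use $\sum_u\eb(D_u)=T_{\ty{XXO}}+T_{\ty{MXX}}$ and $\sum_ud_uy_u=T_{\ty{MXO}}+2T_{\ty{MXX}}$.
\end{proof}

The cautious step supplies the missing type. It loses on the $\ty{PPM}$ triples and on the weak edges inside optimal clusters. Let $\beta$ be the sum of $b_{uv}$ over all weak edges $uv$ of type $\ty P$.

\begin{lemma}\label{lem:surplus2}
The surplus of the cautious step is at least $\frac13T_{\ty{PXO}}-T_{\ty{PPM}}-\frac53\beta$.
\end{lemma}

\begin{proof}
The optimum drops by at least the number of $\ty M$ and $\ty X$ pairs that meet the removed cluster. Let $x,x'\in\{0,1\}$ indicate whether the two endpoints of a pair are in this cluster. The pair then contributes the following to our lower bound on the surplus:
\[
\ty P:\ 2xx'-x-x',\qquad \ty M:\ 2x+2x'-3xx',\qquad \ty X:\ x+x',\qquad \ty O:\ -xx'.
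\]
For each strong edge $uv$ of type $\ty X$ we also add $\frac43b_{uv}-2i_{uv}$, which is at most $0$. We distribute this amount as $\frac43$ to each bad triangle on $uv$, $-2$ to each triangle on $uv$, and $-4$ to the pair $uv$ itself.

First consider what a pair gets from its own two endpoints as pivots, together with the $-4$ where it applies. This is $-2$ for a weak $\ty P$ edge, and at least $0$ for all other pairs.

The remaining contributions group into triples. Let $p_j$ indicate whether the $j$-th pair of a triple, in the order of the letters of its type, is a strong edge. The totals are
\begin{align*}
\ty{PPP}&:\ 2(p_1p_2+p_1p_3+p_2p_3-p_1-p_2-p_3), &
\ty{PXO}&:\ p_1+\tfrac13p_2-p_1p_2\ge\tfrac13p_1,\\
\ty{PXX}&:\ 2(1-p_2)(1-p_3)-2(1-p_1), &
\ty{PPM}&:\ p_1+p_2-3p_1p_2\ge-1,\\
\ty{XXX}&:\ 0, &
\ty{XXO}&:\ \tfrac73(p_1+p_2)-p_1p_2\ge0 .
\end{align*}
In a triple of type $\ty{MXX}$, or one with at most one edge, no contribution is negative. A triangle has total at least $-2$, and at least $0$ unless it contains a weak $\ty P$ edge. So, relative to $\frac13T_{\ty{PXO}}-T_{\ty{PPM}}$, all losses can be charged to weak $\ty P$ edges. Such an edge $uv$ is charged at most $2+2(i_{uv}-2)+\frac13b_{uv}\le\frac53b_{uv}$.
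\end{proof}

A weak edge inside an optimal cluster has a noisy endpoint, and the repaired step has a surplus at such vertices.

\begin{lemma}\label{lem:weak}
$\beta\le5000Z$.
\end{lemma}

\begin{proof}
Let $h_u=d_u+2.5y_u$, and let $uv$ be a weak edge inside an optimal cluster of size $k$. We have $b_{uv}\le d_u+y_u+d_v+y_v$ and $i_{uv}\ge k-y_u-y_v$, so $h_u+h_v>1.5k$. Charge $b_{uv}$ to the endpoint with the larger value of $h$, say $u$. Then $h_u>0.75k$ and $b_{uv}\le2h_u$. So $u$ is charged at most $2kh_u$ in total, and it suffices to show that $kh_u\le2500Z_u$.

If $y_u\ge k/10$, then $kh_u\le10d_uy_u+25y_u^2\le2500Z_u$. Otherwise $d_u>k/2$, which gives $h_u<1.5d_u$ and $\Delta_u\ge d_u-0.44k>0.12d_u$. Then $kh_u<3d_u^2<500\Delta_u^2\le2500Z_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
By Lemmas~\ref{lem:surplus1}, \ref{lem:surplus2} and~\ref{lem:weak}, a step of the modified algorithm has surplus at least
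\[
(1-\eta)\bigl(0.01(B-T_{\ty{PXO}})+Z\bigr)+\eta\bigl(\tfrac13T_{\ty{PXO}}-T_{\ty{PPM}}-8400Z\bigr)\ge\frac{\eta B}3 .
\]

We compare this with the expected cost of the step, summed over all pivots. A repaired step has score at least $s(S)$, so by \eqref{eq:cost} it costs at most $\eb(S)+e(S,V\setminus S)$. By \eqref{eq:bad}, this sums to $3B$. A cautious step at $u$ costs at most the same amount, plus $i_{uv}\le\frac23b_{uv}$ for each weak edge $uv$. Since $\sum_{uv\in E}b_{uv}=2B$, its costs sum to at most $3B+\frac83B$. The total for the mixture is therefore at most $3.001B$.

So the surplus is at least $\eta/9.003$ times the total cost. For a uniformly random pivot, this says that
\[
\E[\text{cost of the step}]\le\frac{2}{1+\eta/9.003}\,\E[\opt(G)-\opt(G')]\le1.99998\,\E[\opt(G)-\opt(G')].
\]
Summing over the steps gives the approximation ratio.

A cautious step takes $O(1+m(S))$ time. By Lemma~\ref{lem:steptime} and Theorem~\ref{thm:time}, a repaired step, including its recursive call, takes expected time linear in the number of vertices and edges that it removes. Whatever the pivot is, the step removes at least one vertex, and with probability at least $1-\eta$ it removes all $m(S)$ edges at $S$. Hence the expected total time is $O(n+m)$.
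\end{proof}

\appendix
\section{Missing Proof in Section~\ref{sec:repair}}\label{app:claim}

\begin{proof}[Proof of Claim~\ref{clm:numeric}]
Both inequalities are homogeneous, so we may take $a=1$. Substituting $t=(1-d+\lambda)/2$ gives
\[
L=1.22d-0.22-1.22\lambda+0.725y+0.88\Delta .
\]
Since $\lambda,y\ge0$ and $d\le0.44+\Delta$, we get $0.8g-L\ge0.22-0.42d+0.72\Delta>0$. This is the first inequality.

For the second, put
\[
g_0=d+2\Delta,\qquad H_0=0.11(1-d)+\Delta^2,\qquad b_0=1.11d-0.22+0.66\Delta,
\]
so that $g=g_0+y$, and put $H=H_0+dy/2$ and $b=b_0+0.615y$. Note that $H_0>0$. This is clear for $d\le0.44$, and for $d=0.44+\Delta$ we have $H_0=\Delta^2-0.11\Delta+0.0616>0$. Expanding gives
\[
g\bigl(0.22t+\Delta^2+dy/2\bigr)-\lambda L=1.22\lambda^2-b\lambda+gH .
\]
As $\lambda\ge0$, it suffices to prove that
\begin{equation}\label{eq:disc}
b\le\sqrt{4.88\,gH}.
\end{equation}

\emph{Case $d\le1/6$.} Here $\Delta=0$ and $b_0<0$. Since $y/2\le1$,
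\[
b\le\frac{b_0y}2+0.615y=(0.505+0.555d)y,\qquad H\ge\frac{H_0y}2+\frac{dy}2=(0.055+0.445d)y .
\]
Also $g\ge y$. So \eqref{eq:disc} follows from
\[
(0.505+0.555d)^2\le0.26+d\le4.88\,(0.055+0.445d).
\]

\emph{Case $d\ge1/6$.} By the Cauchy--Schwarz inequality, $\sqrt{gH}\ge\sqrt{g_0H_0}+y\sqrt{d/2}$. Moreover, $4.88d/2>0.4>0.615^2$. So it suffices to prove that $b_0\le\sqrt{4.88\,g_0H_0}$.

If $d\le0.44$, then $b_0\le0.2684$, while
\[
4.88\,g_0H_0=0.5368\,d(1-d)\ge0.5368\cdot\tfrac5{36}>0.2684^2 .
\]
If $d>0.44$, then $b_0=0.2684+1.77\Delta$ and $g_0=0.44+3\Delta$, so $0<b_0\le0.61g_0$. Furthermore,
\[
8H_0-b_0=8\Delta^2-2.65\Delta+0.2244>0,
\]
because $2.65^2=7.0225<7.1808=4\cdot8\cdot0.2244$. Multiplying the two bounds gives $b_0^2\le4.88\,g_0H_0$.
\end{proof}

\end{document}
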